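# Convergence of Decomposition Algorithms without Nested Monotony: Varying Auxiliary Functions on Multidimensional Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Chaplais introduced strong nested monotony and suggested that it is close to the minimal requirement for the convergence of decomposition algorithms. We study this requirement in finite dimensions when the additive, strongly convex auxiliary function may vary with the iteration. Consider a nonsingular linear problem in which each block has dimension at least three, or has dimension two and a definite diagonal submatrix. In the limit of small steps, we prove that there are exactly two obstructions to convergence: an irreducible component whose diagonal blocks are all negative semidefinite, and one which positive block weights make symmetric but not positive definite. In their absence, a periodic sequence of quadratic auxiliary functions gives linear convergence for every right-hand side and starting point, even if the determinant is negative. We deduce a local theorem for regular solutions of variational inequalities over products of polyhedra. We also obtain almost sure global convergence, with random auxiliary functions, for generic smooth unconstrained problems with at least two blocks, strongly monotone diagonal blocks of dimension at least two, and a growth condition.

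**Key Words.** Monotony, variational inequalities, auxiliary problem principle, decomposition algorithms, Nash equilibria, periodic stabilization.

## 1. Introduction

The auxiliary problem principle (Refs. 1 and 2) replaces a variational inequality by a sequence of strongly convex minimization problems. Over a product of spaces, an additive auxiliary function splits each of these into independent subproblems. Cohen and Chaplais (Ref. 3) asked what must be assumed of the operator for such an algorithm to converge. They observed that monotony of the diagonal blocks is too little and that overall monotony is more than is needed. They proved convergence for two blocks under the intermediate assumption of strong nested monotony. On the evidence of $2\times2$ matrices, they expressed the belief that this property is in some sense necessary.

In Ref. 3 the auxiliary function is fixed, although the principle allows it to change. We show that this freedom alters the answer once the blocks are multidimensional, and that the answer for linear problems can then be given exactly (Theorem 3.1). For instance, suppose that the diagonal blocks are strongly monotone and have dimension at least two. Then the only obstruction is situation (b) of Ref. 3, up to weights and passage to a component: a person-by-person minimum of a common cost which is not a minimum. For almost every matrix with blocks of dimension at least three, one direction of positive curvature in one block is enough. Section 5 gives nonlinear consequences.

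Stabilization by a constant diagonal scaling, under conditions on nested minors, goes back to Fisher and Fuller (Ref. 4). Stabilization by a time-varying gain is Brockett's problem (Ref. 5); decentralized versions are studied by Anderson and Moore (Ref. 6) and Sun (Ref. 7). In that problem the gain need not be symmetric or positive. Here it must be both, because it is the inverse Hessian of a convex function. In a game, this means that each player always moves in a descent direction of his own cost. Toonsi and Shamma (Ref. 8) stabilize mixed equilibria locally by giving the players additional state variables, which we do only in Corollary 5.1. To our knowledge, the criterion below is new.

Several tools are borrowed. The use of orbits and Lie brackets is standard in geometric control (Ref. 9), and was applied to improvement paths in voting by Schofield (Ref. 10). Exterior normals to invariant sets are used in the manner of Bony (Ref. 11). Sending a surviving direction onto a contracted one is a familiar device for matrix products (see Ref. 12). The main work is to identify when the required steering is possible (Section 4).

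## 2. Basic Results on Varying Auxiliary Functions

**2.1. Problem and Algorithm.** Let $U=U_1\times\dots\times U_N$, with $U_i=\mathbf R^{n_i}$ and $n=\sum n_i$. Let $U^f=\prod U_i^f$ be a product of nonempty closed convex sets, and let $\Psi:U\to U$ be of class $C^1$. We seek $u^*\in U^f$ such that

$$\langle\Psi(u^*),u-u^*\rangle\ge0,\qquad\forall u\in U^f.\tag{1}$$

Let $\mathcal P$ be the cone of block-diagonal, symmetric, positive semidefinite matrices. Its positive definite elements are called *gains*. Let $\mathcal S$ be the space of block-diagonal skew-symmetric matrices. It is spanned by the *elementary* matrices $e_ae_b^T-e_be_a^T$, where $e_a,e_b$ are distinct coordinate vectors of one block.

With the auxiliary function $\langle H_ku,u\rangle/2$ and the steplength $\epsilon_k$, the algorithm of Ref. 3 depends only on the gain $P^k=\epsilon_kH_k^{-1}$.

**Algorithm 2.1.** (i) Choose $u^0\in U^f$.

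(ii) Given $u^k$, let $u^{k+1}$ solve

$$\min_{u\in U^f}\ \tfrac12\langle (P^k)^{-1}(u-u^k),u-u^k\rangle+\langle\Psi(u^k),u\rangle.\tag{2}$$

Problem (2) consists of $N$ independent subproblems. If $U^f=U$, it gives $u^{k+1}=u^k-P^k\Psi(u^k)$.

**2.2. Linear Operators.** Let $U^f=U$ and $\Psi(u)=Au-b$, with $A$ nonsingular. The error $x=u-u^*$ satisfies $x^{k+1}=(I-P^kA)x^k$. The corresponding differential system for small steps is

$$\dot x=-P(t)Ax,\qquad P(t)\in\mathcal P.\tag{3}$$

We denote by $\Gamma(A)$ the set of finite products of matrices $e^{-PA}$, $P\in\mathcal P$. Both $\Gamma(A)$ and its closure are semigroups.

Definiteness of a matrix, symmetric or not, refers to its quadratic form. A *component* of $A$ is a strongly connected component $C$ of the graph on $\{1,\dots,N\}$ having an arc $(i,j)$ whenever $A_{ij}\ne0$. The corresponding principal submatrix is $A_C$. We order the components so that $A$ is block lower triangular; each $A_C$ is then seen to be nonsingular. If there is only one component, $A$ is *irreducible*.

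We call $A_C$ *symmetrizable* if $\Lambda A_C$ is symmetric for some $\Lambda=\operatorname{diag}(\lambda_iI_{n_i})$ with all $\lambda_i>0$. Two situations must be singled out.

*Situation (S1).* All the $A_{ii}$, $i\in C$, are negative semidefinite.

*Situation (S2).* $A_C$ is symmetrizable, and $\Lambda A_C$ is not positive definite.

**Lemma 2.1.** If $A$ is nonsingular and irreducible and $x\ne0$, then $\Gamma(A)x$ has a nonempty interior.

**Proof.** Let $r=Ax$ and $J(x)=\{i:r_i\ne0\}$, a nonempty set. If $J(x)$ does not contain all the indices, there are $i\in J(x)$ and $j\notin J(x)$ with $A_{ji}\ne0$. The vectors $P_ir_i$, with $P_i$ symmetric positive definite, fill an open subset of $U_i$. Choose $P\in\mathcal P$ supported on block $i$ with $A_{ji}P_ir_i\ne0$. For small $t>0$, the set $J(e^{-tPA}x)$ contains $J(x)$ and $j$.

We may therefore assume that every $r_i$ is nonzero. The map $P\mapsto e^{-PA}x$, on block-diagonal symmetric matrices, then has a surjective derivative at $0$, and hence at all small gains. □

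**2.3. Traps.** Let $Z\subset U$ be closed and $u\in Z$. A vector is *tangent* to $Z$ at $u$ if it is a limit of vectors $(u_m-u)/t_m$ with $u_m\in Z$ and $t_m\downarrow0$. Tangent vectors form a closed cone. Nagumo's theorem (Ref. 13) states that, if a locally Lipschitz vector field is tangent to $Z$ at all its points, then its forward trajectories starting in $Z$ remain in $Z$.

A vector $p\ne0$ is *normal* to $Z$ at $u$ if $\langle p,u'-u\rangle\le o(\|u'-u\|)$ for $u'\in Z$. If $u$ is a nearest point of $Z$ to some $y\notin Z$, then $y-u$ is normal at $u$. Thus points having a normal are dense in the boundary $\partial Z$.

**Definition 2.1.** A closed set $Z$ is a *trap* for $\Psi$ if $-P\Psi(u)$ is tangent to $Z$ at $u$ for all $u\in Z$ and $P\in\mathcal P$.

**Lemma 2.2.** Let $Z$ be a trap.

(i) For $S\in\mathcal S$, the flow of $\dot u=S\Psi(u)$ preserves $Z$ in both directions of time.

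(ii) If $p$ is normal at $u$, then, for each $i$, the vectors $p_i$ and $\Psi_i(u)$ are linearly dependent and $\langle p_i,\Psi_i(u)\rangle\ge0$.

**Proof.** Let $r=\Psi(u)$, $\eta>0$ and $d=Sr-\eta r$. Set $P_i=d_id_i^T/(\eta\|r_i\|^2)$ if $r_i\ne0$, and $P_i=0$ otherwise. Then $-Pr=d$. Letting $\eta\to0$ shows that $Sr$ is tangent. So is $-Sr$, and Nagumo's theorem gives (i).

A normal has a nonpositive product with every tangent vector. Hence $\langle p,Sr\rangle=0$ for all $S\in\mathcal S$, and $\langle p,Pr\rangle\ge0$ for all $P\in\mathcal P$. This gives (ii). □

## 3. The Exact Requirement for Linear Problems

We make the following assumptions:

(A1) $A$ is nonsingular;

(A2) for each $i$, either $n_i\ge3$, or $n_i=2$ and $A_{ii}$ is positive or negative definite.

**Theorem 3.1.** Under (A1) and (A2), the following statements are equivalent.

(i) No component of $A$ is in situation (S1) or (S2).

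(ii) For some locally bounded measurable $P(\cdot)$ with values in $\mathcal P$, all solutions of (3) tend to zero.

(iii) There are gains $P^{(1)},\dots,P^{(m)}$ such that

$$\|e^{-P^{(m)}A}\cdots e^{-P^{(1)}A}\|<1/2.\tag{4}$$

**Corollary 3.1.** Assume (A1) and (A2).

(a) If (i) holds, then for every $\delta>0$ there is a periodic sequence of gains of norm less than $\delta$ for which the product of the matrices $I-P^kA$ over one period has norm less than $1/2$. Algorithm 2.1 then converges linearly for every $b$ and every $u^0$.

(b) Suppose that a component is in situation (S2), or has only negative definite diagonal blocks. Then, for some $\delta>0$, no sequence of gains of norm less than $\delta$ gives convergence from every $u^0$.

In particular, if all the $A_{ii}$ are positive definite and all $n_i\ge2$, convergence from every starting point is attainable with arbitrarily small gains if and only if no component is in situation (S2).

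**Example 3.1.** Take $N=2$, $n_1=n_2=2$, and

$$A=\left[\begin{array}{cc|cc}1&0&2&0\\0&3&0&5\\\hline2&0&1&0\\0&1&0&2\end{array}\right].$$

The first coordinates of the two blocks carry matrix (b) of Example 2.1 in Ref. 3, and the second coordinates carry matrix (c). The two problems do not interact, and the first one, taken alone, is in situation (S2).

Since $\det A=-3$, the matrix $I-PA$ has an eigenvalue greater than one for every gain $P$. Strong nested monotony also fails in every decomposition and order, since it would express $\det A$ as a product of determinants of positive definite Schur complements. Yet $A$ is irreducible and not symmetrizable, so Corollary 3.1(a) applies.

**Example 3.2.** Neither restriction in (A2) can be dropped. With three scalar blocks, let $(Ax)_i=x_i-2x_{i+1}$, indices being taken modulo 3. Statement (i) holds, but (3) preserves the set where all $x_i\ge1$.

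With one block of dimension two, let $A(\xi,\zeta)=(\zeta,2\xi)$. Again (i) holds. The gradient of $\xi\zeta^2$ is $\zeta Ax$, so this function is nondecreasing along (3) in the quadrant $\xi>0$, $\zeta<0$. Trajectories starting there can neither leave the quadrant nor tend to zero.

The proof of the theorem rests on the next proposition, which is proved in Section 4.

**Proposition 3.1.** Assume (A1), (A2) and $n\ge3$. Let $A$ be irreducible and not symmetrizable. If a trap for $x\mapsto Ax$ is a cone and contains a nonzero vector, then it equals $U$.

**Proof of Theorem 3.1.** Statement (iii) implies (ii), with a periodic piecewise constant $P(\cdot)$.

Assume (ii), and let $C$ be a component. If the variables of the earlier components are initially zero, they remain so, and $\dot x_C=-P_C(t)A_Cx_C$. In situation (S1), we have

$$\operatorname{tr}(P_CA_C)=\sum_{i\in C}\operatorname{tr}(P_iA_{ii})\le0.$$

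By Liouville's formula, the transition matrix of this subsystem has determinant at least one, so it cannot tend to zero. In situation (S2), the matrix $Q=\Lambda A_C$ is nonsingular, so $h(x_C)=\langle Qx_C,x_C\rangle$ takes negative values. Moreover,

$$\dot h=-2\langle\Lambda P_CA_Cx_C,A_Cx_C\rangle\le0.$$

A trajectory starting with $h<0$ cannot tend to zero. Thus (ii) implies (i).

Assume (i). Since gains are dense in $\mathcal P$, it suffices to prove that $0\in\overline{\Gamma(A)}$.

Suppose first that $A$ is irreducible. If it is symmetrizable, then $\Lambda A$ is positive definite and $e^{-t\Lambda A}\to0$. If $n=2$, then $A$ is positive definite and $e^{-tA}\to0$. In the remaining case, Proposition 3.1 applies. As (S1) is excluded, some $U_i$ contains a vector $v$ with $\langle v,Av\rangle>0$. Then $vv^T\in\mathcal P$, and

$$\Pi=\lim_{t\to\infty}e^{-tvv^TA}=I-\frac{vv^TA}{\langle v,Av\rangle}$$

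belongs to $\overline{\Gamma(A)}$ and satisfies $\Pi v=0$.

Let $x\ne0$. The closure of $\{sgx:s>0,\ g\in\Gamma(A)\}$ is a cone and a trap, so it equals $U$. On the other hand, the set

$$\{g^{-1}v:g\in\Gamma(A)\}=\Gamma(-A)v$$

has a nonempty interior, by Lemma 2.1. Hence some $sgx$ lies in this set. It follows that some $g'\in\Gamma(A)$ maps $x$ to a multiple of $v$, and then $\Pi g'x=0$.

Every nonzero vector is therefore annihilated by an element of $\overline{\Gamma(A)}$. Take an element of minimal rank in this semigroup. If it were nonzero, annihilating a nonzero vector of its range would produce an element of smaller rank. So it is zero.

Now let $A$ be reducible. If $P$ is supported on a component $C$, then $e^{-PA}$ fixes the coordinates $x_j$, $j\notin C$, and multiplies the vector

$$x_C+A_C^{-1}\sum_{j\notin C}A_{Cj}x_j$$

by $e^{-P_CA_C}$. By the irreducible case, $\overline{\Gamma(A)}$ contains the map which sets this vector to zero and fixes the other coordinates. Applying these maps in the triangular order gives the zero map. □

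**Proof of Corollary 3.1.** For (a), use each gain $P^{(l)}/\nu$ for $\nu$ consecutive iterations, cyclically. As $\nu\to\infty$, the product over a period tends to the matrix in (4).

For (b), restrict attention to the component as above. In situation (S2), set $R=P_C\Lambda^{-1}$ and $r=Qx_C$. One step changes $h$ by $-2\langle Rr,r\rangle+\langle QRr,Rr\rangle$, which is nonpositive when $\|Q\|\|R\|\le2$. If instead the diagonal blocks are negative definite, then $-\operatorname{tr}(P_CA_C)\ge c\|P_C\|$ for some $c>0$. For small gains,

$$\det(I-P_CA_C)=1-\operatorname{tr}(P_CA_C)+O(\|P_C\|^2)\ge1.$$

In both cases we conclude as before. □

## 4. Absence of Conical Traps

This section proves Proposition 3.1. Let $Z$ be the trap in question. By Nagumo's theorem it is preserved by $\Gamma(A)$, so it has a nonempty interior by Lemma 2.1.

Call a set *thin* if it is contained in a semialgebraic set of dimension at most $n-2$. Closures and finite unions of thin sets are thin. The complement of a closed thin set is dense and connected. It is therefore enough to prove that

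$$\partial Z\ \text{is thin}.\tag{5}$$

Indeed, the connected set $U\setminus\partial Z$ then meets $Z$, so it lies in $Z$, and $Z=U$.

**4.1. A Group Preserving the Trap.** Let $G$ be the group generated by the matrices $e^{SA}$, $S\in\mathcal S$, and let $\hat G$ consist of the positive multiples of its elements. By Lemma 2.2, $\hat G$ preserves $Z$, and hence $\partial Z$. Set

$$\mathfrak g=\operatorname{span}\{gSAg^{-1}:g\in G,\ S\in\mathcal S\}.$$

This space is invariant under conjugation by $G$. For each spanning element $X$, we have $e^{tX}\in G$ for all real $t$. Differentiating $e^{tX}Ye^{-tX}$ shows that $\mathfrak g$ is closed under commutators. Differentiating $e^{tX}x$ shows that

$$\langle p,Xx\rangle=0\quad\text{for all }X\in\mathfrak g,\ \text{if } p \text{ is normal to } Z \text{ at } x.\tag{6}$$

**4.2. All Blocks Have Dimension at Least Three.** Let $p$ be normal at $x$, let $r=Ax$, and suppose that all the $r_i$ are nonzero. By Lemma 2.2, $p=\Lambda r$ with block weights $\lambda_i\ge0$, not all zero. Set $M=\Lambda A-A^T\Lambda$. Applying (6) to the commutator of $SA$ and $S'A$ gives $\langle Sr,MS'r\rangle=0$. As $S$ varies, $Sr$ fills $\prod r_i^\perp$, where $r_i^\perp$ is taken in $U_i$. Therefore, for all $i,j$,

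$$M_{ij}=\lambda_iA_{ij}-\lambda_jA_{ji}^T\quad\text{vanishes as a bilinear form on }r_i^\perp\times r_j^\perp.\tag{7}$$

We have $M\ne0$. Otherwise $\lambda_i>0$ and $A_{ij}\ne0$ would imply $\lambda_j>0$. By irreducibility all the weights would be positive, and $A$ would be symmetrizable.

Choose $M_{ij}\ne0$. By (7), $M_{ij}=r_ia^T+br_j^T$ for some vectors $a,b$. There are three possibilities.

(a) *$i=j$.* Then $M_{ii}$ is skew-symmetric of rank two, and its range contains $r_i$. This range is that of $A_{ii}-A_{ii}^T$, so $r_i$ lies in a plane depending only on $A$.

(b) *$i\ne j$ and $M_{ij}=cd^T$ has rank one.* By (7), $r_i\in\mathbf Rc$ or $r_j\in\mathbf Rd$. The rank-one matrices in the span of $A_{ij}$ and $A_{ji}^T$ are linear combinations of at most two of them. Their ranges thus lie in one plane of $U_i$, and the ranges of their transposes lie in one plane of $U_j$. Again $r_i$ or $r_j$ lies in a plane depending only on $A$.

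(c) *$i\ne j$ and $M_{ij}$ has rank two.* Then $r_i$ belongs to the range of $M_{ij}$, and $\mathbf Rr_j=M_{ij}^T(r_i^\perp)$. Up to a scalar, $M_{ij}$ depends on at most one parameter. Given this parameter, $r_i$ depends on two more, and $r_j$ on one more. So $(r_i,r_j)$ lies in a fixed semialgebraic set of dimension at most $4\le n_i+n_j-2$.

Recall that $A$ is invertible and that planes are proper subspaces of the $U_i$. The points with some $r_i=0$ form a thin set. By the density of points having a normal, we obtain

$$\partial Z\subset Y\cup H_1\cup\dots\cup H_q,$$

where $Y$ is closed and thin and the $H_l$ are distinct linear hyperplanes.

Let $H_l=\ell^\perp$, and choose $i$ with $\ell_i\ne0$. If $\langle\ell,SAx\rangle=0$ for all $S\in\mathcal S$, then $(Ax)_i\in\mathbf R\ell_i$. This condition defines a subspace of codimension $n_i-1\ge2$. Enlarge $Y$ by these subspaces and by the pairwise intersections of the $H_l$.

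If $x\in\partial Z\setminus Y$, then near $x$ the set $\partial Z$ lies in a single $H_l$, while some curve $e^{tSA}x$ crosses $H_l$ transversally. This contradicts the invariance of $\partial Z$. Thus (5) holds.

**4.3. Some Block Has Dimension Two.** Call this block $E$. Since $n\ge3$ and no block is scalar, $n\ge4$. Set

$$\Sigma=\{x:\mathfrak gx+\mathbf Rx\ne U\}.$$

This set is closed and $\hat G$-invariant. If $x\notin\Sigma$, then for suitable spanning elements $X_l$ of $\mathfrak g$, the map

$$(t_0,\dots,t_m)\mapsto e^{t_0}e^{t_1X_1}\cdots e^{t_mX_m}x$$

is a submersion at zero. The orbits of $\hat G$ outside $\Sigma$ are thus open. Being connected, they are the connected components of $U\setminus\Sigma$. In particular,

$$\partial Z\subset\Sigma.\tag{8}$$

*Step 1: the only subspaces invariant under all the $SA$ are $0$ and $U$.* Let $V$ be invariant, and let $d_i$ be the dimension of the projection of $AV$ on $U_i$. For each nonzero $r_i$ in this projection, $V$ contains $r_i^\perp$. If $d_i\ge2$, it follows that $U_i\subset V$.

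Suppose that $d_i=1$. If $n_i=2$, a nonzero $v\in r_i^\perp$ would satisfy $\langle v,A_{ii}v\rangle=0$, contrary to (A2). So $n_i\ge3$, and $\dim(V\cap U_i)\ge2>d_i$. In every case $d_i\le\dim(V\cap U_i)$, whence

$$\dim V=\dim AV\le\sum_id_i\le\sum_i\dim(V\cap U_i)\le\dim V.$$

Equality holds throughout, so no $d_i$ equals one. Hence $V$ is a sum of blocks and $AV\subset V$. Irreducibility proves the claim.

*Step 2: no nonzero vector of $E$ belongs to $\Sigma$.* Let $S$ be an elementary matrix of the block $E$, and let $T=SA$. Then $T$ maps $U$ into $E$ and is invertible on $E$. So $U=E\oplus W$, with $W=\ker T$.

The restriction of $T$ to $E$ has no real eigenvalue. Indeed, $Tv=\mu v$ with $v\ne0$ real gives $\mu\langle v,Av\rangle=\langle SAv,Av\rangle=0$, which is impossible. Let $\mu,\bar\mu$ be the eigenvalues, with $\operatorname{Im}\mu>0$. Any given nonzero $x\in E$ can be written as $x=e+\bar e$, with $Te=\mu e$.

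Give the spaces $\mathbf Ce$, $W_{\mathbf C}$, $\mathbf C\bar e$ the degrees $1,0,-1$. The diagonalizable map $X\mapsto[T,X]$ preserves the complexification of $\mathfrak g$. Grouping its eigenvalues by their imaginary parts gives $\mathfrak g_{\mathbf C}=\bigoplus_k\mathfrak g_k$, where $\mathfrak g_k$ raises degrees by $k$ and $\bar{\mathfrak g}_k=\mathfrak g_{-k}$. The space

$$\mathbf Ce\oplus(\mathfrak g_{-1}e+\mathfrak g_1\bar e)\oplus\mathbf C\bar e$$

is invariant under $\mathfrak g_{\mathbf C}$. Only the action of $\mathfrak g_0$ on the middle term needs checking. For $X\in\mathfrak g_0$ and $Y\in\mathfrak g_{-1}$, we have

$$XYe=[X,Y]e+YXe\in\mathfrak g_{-1}e,$$

and the other case is conjugate to this one. The space is also invariant under conjugation, so it equals $U_{\mathbf C}$ by Step 1.

Consequently, every $w\in W$ has the form $Ye+\bar Y\bar e$ with $Y\in\mathfrak g_{-1}$. As $Y\bar e=0$, we get $w=(Y+\bar Y)x\in\mathfrak gx$. Finally, $x$ and $Tx$ span $E$. Thus $x\notin\Sigma$.

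*Step 3: up to a thin set, $\Sigma$ is empty or a quadric.* The set $\Sigma$ is the common zero set of the polynomials

$$x\mapsto\det(X_1x,\dots,X_nx),\qquad X_l\in\mathfrak g+\mathbf RI.$$

They are not all zero, by Step 2. Let $f$ be their greatest common divisor, a real homogeneous polynomial. The quotients by $f$ have no common factor, over $\mathbf R$ or $\mathbf C$. Their common zero set $\Sigma'$ is therefore thin, and

$$\Sigma=\{f=0\}\cup\Sigma'.$$

If $f$ is constant, (5) follows from (8). Assume that it is not.

The span of these determinants is invariant under composition with $g\in G$. So $f\circ g$ is a real multiple of $f$. In particular, $f\circ e^{tT}=e^{\chi t}f$ with $\chi$ real. Write the points of $U$ as $ze+\bar z\bar e+w$, with $w\in W$. The map $e^{tT}$ multiplies $z$ by $e^{\mu t}$ and fixes $w$. A monomial containing $z^a\bar z^b$ can thus occur in $f$ only if $a\mu+b\bar\mu$ is real, that is, only if $a=b$.

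By Step 2, $f$ does not vanish on $E\setminus\{0\}$. Its degree is therefore an even number $2k$, and after normalization

$$f=|z|^{2k}+|z|^{2k-2}f_2(w)+\dots+f_{2k}(w),$$

with $f_j$ homogeneous of degree $j$. Let $O$ be the open orbit containing the connected set $E\setminus\{0\}$. We have $f>0$ on $O$. Near $E\setminus\{0\}$, the analytic function $h=f^{1/k}$ satisfies

$$h=|z|^2+f_2(w)/k+(\text{terms of order at least four in }w).$$

All its third derivatives vanish on $E\setminus\{0\}$. The group $\hat G$ acts linearly and transitively on $O$, and multiplies $h$ by constants. So the third derivatives vanish throughout $O$. Being homogeneous of degree two, $h$ is a quadratic form $\langle Qx,x\rangle$ with $Q$ symmetric, and $f=h^k$ identically. The kernel of $Q$ is $G$-invariant, so $Q$ is nonsingular by Step 1.

*Step 4: $Q=\Lambda A$, with weights of both signs.* Let $S'$ be any elementary matrix, and let $T'=S'A$. Then $h\circ e^{tT'}=e^{\chi't}h$ for some real $\chi'$.

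Suppose that $\chi'\ne0$. Then $h$ vanishes on $\ker T'$, which has dimension $n-2$. As $Q$ is nonsingular, this requires $n-2\le n/2$. So $n=4$, and there are two blocks of dimension two. The monomial argument of Step 3 then applies to $h$ and $T'$. In the corresponding coordinates it gives $h=\alpha|z'|^2+h(w')=\alpha|z'|^2$, contradicting the nonsingularity of $Q$. Hence $\chi'=0$.

It follows that $\langle Qx,S'Ax\rangle=0$ for all $x$ and all $S'\in\mathcal S$. Thus $(Qx)_i=\lambda_i(x)(Ax)_i$ whenever $(Ax)_i\ne0$. If $(Ax)_i$ and $(Ax')_i$ are independent, linearity gives

$$\lambda_i(x)=\lambda_i(x+x')=\lambda_i(x').$$

Since $x\mapsto(Ax)_i$ has rank at least two, $\lambda_i$ is constant. So $Q=\Lambda A$, and the weights are nonzero. They take both signs, because $A$ is not symmetrizable.

*Step 5: conclusion.* Let $Y$ be the union of $\Sigma'$ and the subspaces $\{(Ax)_i=0\}$. It is closed and thin. Suppose that $x\in\partial Z\setminus Y$. By (8), $h(x)=0$, and $Qx\ne0$. Choose a neighborhood of $x$, disjoint from $Y$, in which the two sides $\{h>0\}$ and $\{h<0\}$ are connected. Neither side meets $\partial Z$, so each is contained in $Z$ or disjoint from it.

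Let $P$ be the identity on block $i$ and zero elsewhere. The curve $e^{-tPA}x$, $t\ge0$, stays in $Z$, and the initial derivative of $h$ along it is $-2\lambda_i\|(Ax)_i\|^2$. By Step 4, both signs occur as $i$ varies. So both sides lie in $Z$, and $x$ is an interior point, a contradiction. This proves (5), and with it Proposition 3.1. □

## 5. Convergence Theorems for Nonlinear Problems

**5.1. Local Convergence under Constraints.** Let the $U_i^f$ be polyhedra, and let $u^*$ solve (1). Let $L=\prod L_i$ be the direction space of the smallest face containing $u^*$, and let $\pi$ be the orthogonal projection on $L$. We call $u^*$ *regular* if $-\Psi(u^*)$ lies in the relative interior of the normal cone at $u^*$ and the reduced Jacobian $A=\pi\Psi'(u^*)|_L$ is nonsingular. Blocks with $L_i=0$ are omitted from $A$.

**Theorem 5.1.** Let $u^*$ be regular. Assume that its reduced Jacobian satisfies (A2) and statement (i) of Theorem 3.1. Then, for every $\delta>0$, there is a periodic sequence of gains of norm less than $\delta$ with which Algorithm 2.1 converges linearly to $u^*$ from all nearby starting points.

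**Proof.** Take the gains $P_L^k$ on $L$ given by Corollary 3.1(a), and extend them by $(\delta/2)I$ on $L^\perp$. The minimizer of the objective of (2) over $u^*+L$ is

$$u^+=u^*+\pi(u^k-u^*)-P_L^k\pi\Psi(u^k).$$

If $u^k$ is close to $u^*$, then $u^+$ is in the relative interior of the face. The gradient of the objective at $u^+$ belongs to $L^\perp$ and is close to $\Psi(u^*)$. The normal cone is constant on the relative interior of the face and spans $L^\perp$, so it contains the opposite of this gradient. Hence $u^{k+1}=u^+$.

On the face, this map fixes $u^*$ and has derivative $I-P_L^kA$ there. The derivative over one period has norm less than $1/2$. □

**Corollary 5.1.** Append to each block two unconstrained variables $y_i$, with the independent equation $Dy_i=0$, where $D=\begin{bmatrix}1&1\\-1&1\end{bmatrix}$. For every regular solution $u^*$ of (1), the conclusion of Theorem 5.1 holds for the enlarged problem at $(u^*,0)$.

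**Proof.** Every enlarged diagonal block has dimension at least three or equals $D$, so (A2) holds. It is neither negative semidefinite nor symmetric, which excludes (S1) and (S2). □

**5.2. Assumptions and Global Convergence Theorem.** From now on we assume:

(A3) $U^f=U$, $N\ge2$, all $n_i\ge2$, and $\Psi$ is of class $C^2$.

We shall also use the growth condition:

(A4) $\Psi(u)=Bu+o(\|u\|)$ as $\|u\|\to\infty$, with $B$ symmetric positive definite.

Let $\Theta$ be the finite-dimensional space of $N$-tuples $\theta$ of real polynomials on $U$ of degree at most $4n+1$. Set

$$\Psi_i^\theta(u)=\Psi_i(u)+\nabla_{u_i}\big(\theta_i(u)e^{-\|u\|^2}\big).\tag{9}$$

This perturbation preserves (A3) and (A4). For a Nash problem it is a perturbation of the players' costs.

**Theorem 5.2.** Assume (A3). For Lebesgue-almost every $\theta\in\Theta$, the following holds for Algorithm 2.1 applied to $\Psi^\theta$. Let $\delta>0$. Let $u^*$ be a solution at which the Jacobian satisfies (A2) and has a diagonal block that is not negative semidefinite.

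(i) For every $u^0$ which is not a solution, some periodic sequence of gains of norm less than $\delta$ gives linear convergence to $u^*$.

(ii) There is a random sequence of gains of norm less than $\delta$, drawn without reference to the starting point or the iterates, such that, for every $u^0$, almost surely either $u^k$ converges to a solution or $\|u^k\|\to\infty$.

(iii) Under (A4), this sequence can be chosen so that the second alternative has probability zero. There is then also one deterministic sequence giving convergence to a solution from almost every $u^0$.

**Corollary 5.2.** Assume (A3) and (A4), and let each $\Psi_i$ be strongly monotone in $u_i$, uniformly in the other variables. For almost every sufficiently small $\theta$, a solution exists, and (i)–(iii) hold with any solution as $u^*$.

**Proof.** On a large sphere we have $\langle\Psi^\theta(u),u\rangle>0$, so Brouwer's theorem gives a solution. For small $\theta$, the diagonal blocks of the Jacobian remain positive definite everywhere. □

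The theorem depends on a nonlinear counterpart of Proposition 3.1.

**Lemma 5.1.** Under (A3), for almost every $\theta$:

(a) at every zero of $\Psi^\theta$, the Jacobian is nonsingular, irreducible and not symmetrizable;

(b) every trap for $\Psi^\theta$ containing a point which is not a zero equals $U$.

**Proof.** We use the following dimension count. Consider $b$ equations of class $C^1$ on an open subset of $\Theta\times\mathbf R^a$, whose derivative in $\theta$ is surjective. Their solutions form a manifold of dimension $\dim\Theta+a-b$. If $b>a$, its projection on $\Theta$ has measure zero.

The derivatives up to order two of the functions $\theta_ie^{-\|u\|^2}$ can be prescribed freely at any one point. Their gradients can be prescribed freely at any $2n+1$ distinct points. To change the gradient at one of these points only, multiply an arbitrary affine function by the squares of $2n$ affine functions, each vanishing at one of the other points but not at this one.

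For (a), the set $\{(\theta,u):\Psi^\theta(u)=0\}$ is a manifold of dimension $\dim\Theta$. Sard's theorem, applied to its projection on $\Theta$, gives nonsingularity for almost every $\theta$. Next, write $A$ for the Jacobian of $\Psi^\theta$ at $u$. For $i\ne j$, the system

$$\Psi^\theta(u)=0,\qquad A_{ij}=sA_{ji}^T$$

has $n+n_in_j$ equations and $n+1$ unknowns $(u,s)$. It has no solution for almost every $\theta$. This excludes both $A_{ij}=0$ and symmetrizability.

For (b), fix $i\ne j$ and an elementary matrix $S$ of block $i$. Let $\phi_t$ be the local flow of $S\Psi^\theta$, and set

$$x(t)=\phi_t(x),\qquad p(t)=\big(\phi_t'(x)^T\big)^{-1}p.$$

These functions are $C^1$ in $(\theta,x,p)$, and they do not depend on $\theta_j$. For distinct rationals $t_1,\dots,t_{2n+1}$, consider the system

$$\Psi_j^\theta(x(t_l))=s_l\,p_j(t_l),\qquad l=1,\dots,2n+1,$$

on the open set where the points $x(t_l)$ are defined and distinct. It has at least $4n+2$ equations and $4n+1$ unknowns $(x,p,s)$, and its derivative in $\theta_j$ is surjective. Discarding countably many null sets, we obtain the following property for all $i,j,S$:

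(T) If $S\Psi^\theta(x)\ne0$ and $p_j\ne0$, then $\Psi_j^\theta(x(t))\notin\mathbf Rp_j(t)$ for some arbitrarily small $t$.

Fix $\theta$ satisfying (a) and (T). Suppose that a trap $Z\ne U$ contains a point which is not a zero. The zeros are isolated, so their complement is connected and dense, and it must meet $\partial Z$. By density, there is $x\in Z$ having a normal $p$, with $\Psi_i^\theta(x)\ne0$ for some $i$.

Choose $S$ in block $i$ with $S\Psi^\theta(x)\ne0$. The local diffeomorphisms $\phi_t$ and their inverses preserve $Z$, so $p(t)$ is normal at $x(t)$. By Lemma 2.2, $p_j(t)$ and $\Psi_j^\theta(x(t))$ are linearly dependent. If $p_j\ne0$ for some $j\ne i$, this contradicts (T). We have shown that, wherever $\Psi_i^\theta\ne0$, every normal is supported on block $i$.

Now fix $j\ne i$, and apply (T) at $x$ with an arbitrary vector having a nonzero $j$th block. It shows that $\Psi_j^\theta(x(t))\ne0$ for some small $t$. At this point, $\Psi_i^\theta$ is still nonzero. The normal $p(t)$ is then supported both on block $i$ and on block $j$, so it is zero, a contradiction. □

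**Proof of Theorem 5.2.** Fix $\theta$ as in Lemma 5.1. Let $\mathcal P_\delta$ be the set of gains of norm less than $\delta$, and let $\Phi_P(u)=u-P\Psi^\theta(u)$. Call a finite composition of maps $\Phi_P$, $P\in\mathcal P_\delta$, a *word*. Under (A4), we first decrease $\delta$ so that $\delta\|B\|\le1$.

By Lemma 5.1(a) and Corollary 3.1(a), there are a word $F$, a radius $\rho>0$ and a constant $\kappa\ge1$ such that, for $\|u-u^*\|\le\rho$ and $P\in\mathcal P_\delta$,

$$\|F(u)-u^*\|\le\tfrac12\|u-u^*\|,\qquad\|\Phi_P(u)-u^*\|\le\kappa\|u-u^*\|.\tag{10}$$

Let $x$ be a point which is not a solution. The closure of the set of its images under all words contains $x$. It is preserved by $\Phi_{tP}$ for $P\in\mathcal P$ and small $t\ge0$, so it is a trap. By Lemma 5.1(b), it equals $U$. Hence there is a word $V_x$ with

$$\|V_x(x)-u^*\|<\rho/2.\tag{11}$$

(i) The word $V_{u^0}$ fixes $u^*$ and is Lipschitz near it. Take a small ball around $u^*$ which this word maps into the ball of (10). For large $l$, the word $F^l\circ V_{u^0}$ maps $u^0$ into the small ball, and at least halves the distance to $u^*$ there. Repeat this word periodically.

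(ii) Form the sequence from independent rounds. In each round, apply $F$ with probability $1-\eta$. Otherwise apply a single $\Phi_P$, with $P$ uniformly distributed on $\mathcal P_\delta$. Choose $\eta>0$ so that $(1-\eta)/2+\eta\kappa\le3/4$. Let $z_m$ be the state after $m$ rounds, let $\mathcal E$ be the event $z_m\to u^*$, and let $q(z)$ be its probability when $z_0=z$.

By (10), the distance $\|z_m-u^*\|$, stopped when it first exceeds $\rho$, is a nonnegative supermartingale. If it starts below $\rho/2$, it exceeds $\rho$ with probability at most $1/2$. Its expectation on the event that it has not yet done so is at most $(3/4)^m\rho$, which is summable. So $q\ge1/2$ on the ball of radius $\rho/2$.

Inequality (11) persists under small changes of $x$ and of the gains forming $V_x$. The corresponding sequences of rounds have positive probability. Hence $q$ is bounded below by a positive constant near every point which is not a solution. By the Markov property and Lévy's zero–one law, $q(z_m)$ tends almost surely to the indicator of $\mathcal E$. Thus, almost surely, every cluster point of $(z_m)$ is a solution, whether or not $\mathcal E$ occurs.

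Suppose that $\bar u$ is a cluster point. All the maps used in a round fix $\bar u$ and have a common Lipschitz constant $\kappa'$ near it. If $z_m$ did not converge to $\bar u$, then for every small $\sigma>0$ it would visit the shell $\sigma\le\|z-\bar u\|\le\kappa'\sigma$ infinitely often. As solutions are isolated, this would produce a cluster point which is not a solution. So either $z_m$ converges to a solution or $\|z_m\|\to\infty$.

The rounds have bounded length, and the maps $\Phi_P$ are uniformly bounded and Lipschitz on bounded sets. The same alternative therefore holds for $u^k$.

(iii) In the norm $\|u\|_B=\langle Bu,u\rangle^{1/2}$, each $I-PB$ with $P\in\mathcal P_\delta$ is a strict contraction. By (A4), there are $\gamma<1$ and $c$ such that, for all $u$ and all $P\in\mathcal P_\delta$,

$$\|F(u)\|_B\le\gamma\|u\|_B+c,\qquad\|\Phi_P(u)\|_B\le2\|u\|_B+c.$$

Decrease $\eta$ so that $(1-\eta)\gamma+2\eta<1$. The expectations of $\|z_m\|_B$ are then bounded, and Fatou's lemma excludes $\|z_m\|\to\infty$ almost surely. Finally, by Fubini's theorem, almost every realization of the gains gives convergence from almost every $u^0$. □

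## 6. Final Comments

The $2\times2$ test case of Ref. 3 cannot distinguish the failure of nested monotony from situation (S2). If a matrix with rows $(a,b)$ and $(c,d)$ has $a,d>0$ and $ad-bc<0$, then $bc>0$, so it is automatically symmetrizable and indefinite. With multidimensional blocks, symmetrizability is exceptional. Among matrices with positive definite diagonal blocks of dimension at least two, and with $N\ge2$, nested monotony fails on a nonempty open set. Convergence with periodic auxiliary functions is unattainable only on a set of measure zero.

Condition (i) of Theorem 3.1 is easy to check. It requires the components of a graph, the solution of linear equations for the weights, and definiteness tests. No order of the blocks has to be found.

Our results concern what the algorithm can achieve, not its efficiency. The gains depend on the operator. For a rational matrix, those of Corollary 3.1(a) can be found by enumerating finite lists of rational gains, since the required inequality is strict, but we give no bound on the period. We also leave open the criterion for blocks outside (A2), the semidefinite borderline of (S1) for finite steps, global convergence under constraints, and infinite-dimensional spaces.
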